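# The Price of Derandomizing Progressive Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized Progressive Training (RPT) was introduced by Szlendak, Gasanov and Richtárik (2023) as an analysable substitute for deterministic progressive training. We ask whether its randomness can be removed without losing speed. For convex objectives with $B$ blocks, block costs $c_i$ and smoothness matrix $\mathrm{Diag}(L_1\mathbf I,\dots,L_B\mathbf I)$, RPT with momentum reaches accuracy $\varepsilon$ from distance $R$ at expected cost $O(\sum_i c_i\sqrt{L_i}\,R/\sqrt\varepsilon)$. We prove that, for suitable $L_i$ and $c_i$, every deterministic method pays $2^{\Omega(B)}$ times more. A fixed progressive schedule always pays at most $2^{O(B)}$ times more. When all blocks cost the same, the worst-case factor lies between $\exp(\Omega(\sqrt{\log B/\log\log B}))$ and $\exp(O(\sqrt{\log B}))$. It therefore grows faster than every power of $\log B$ and more slowly than every power of $B$.

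## 1 Introduction

Progressive Training (PT) saves computation by spending much of its time on the first few blocks of a model (Karras et al., 2018). Each iteration evaluates a prefix $(\nabla_1f,\dots,\nabla_bf)$ of the gradient, and the length $b$ follows a deterministic schedule.

Szlendak et al. (2023) obtained convergence guarantees by drawing $b$ at random. After rescaling, a random prefix is an unbiased estimator of the gradient, so the theory of randomized coordinate descent applies. Their method, RPT, was meant to imitate a deterministic one. This raises a question:

*Can some deterministic schedule do as well as the random prefix?*

We show that the answer is no once momentum is allowed, even if the schedule is adaptive and is not restricted to prefixes. We also determine the size of the loss.

### 1.1 Existing literature

Gruntkowska et al. (2025) extend RPT to non-Euclidean layer-wise updates, again with random prefixes. Accelerated coordinate descent with probabilities proportional to $\sqrt{L_i}$ is due to Allen-Zhu et al. (2016) and Nesterov and Stich (2017). Qu and Richtárik (2016) and Hanzely and Richtárik (2019) treat arbitrary samplings, which include random prefixes.

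The closest work is by Kovalev, Gasnikov and Malinovsky (2022). For two blocks, they give a deterministic method that evaluates each partial gradient at its own accelerated rate. They mention more blocks as a possible generalization. Iterating their idea loses a constant factor per block. Our main result shows that every deterministic method suffers such an exponential loss.

Sun and Ye (2021) separate cyclic from randomized coordinate descent on quadratics with strongly coupled coordinates. Woodworth and Srebro (2016) separate deterministic from randomized methods for finite sums. Here the smoothness matrix is diagonal, and the separation comes from having many scales of smoothness. Indeed, when all $L_i$ are equal, accelerated gradient descent matches the randomized bound.

### 1.2 Contributions and organization

- Section 2 recalls the randomized guarantee and defines the price of determinism $\Pi$.
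- Section 3 bounds $\Pi$ from above with a fixed recursive schedule of prefixes. This part combines known techniques.
- Section 4 contains the main result, a lower bound for all deterministic methods that is exponential in the number of smoothness scales (Theorem 2). Corollary 1 puts the two bounds together.

All proofs are in the appendix.

### 1.3 Assumptions

We minimize $f:\mathbb R^{d_1}\times\dots\times\mathbb R^{d_B}\to\mathbb R$. Fix $L_1\ge\dots\ge L_B>0$ and put $\mathbf L=\mathrm{Diag}(L_1\mathbf I,\dots,L_B\mathbf I)$.

**Assumption 1.** $f$ is $\mathbf L$-smooth: for all $x,\xi$,
$$f(x+\xi)\le f(x)+\langle\nabla f(x),\xi\rangle+\tfrac12\sum_i L_i\|\xi_i\|^2 .$$

**Assumption 2.** $f$ is convex and has a minimizer $x^*$ with $\|x^*\|\le R$.

This class arises naturally from RPT. For a general smoothness matrix $\mathbf M$, the convergence theorems of Szlendak et al. depend on $\mathbf M$ only through the bound $\mathbf M\preceq L_{\mathbf P}\mathbf P$. Here $\mathbf P$ is the diagonal matrix of block probabilities, so the right-hand side has the form above.

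## 2 The Randomized Benchmark

### 2.1 Cost model

A query $(x,i)$ returns $f(x)$ and $\nabla_if(x)$ and costs $c_i>0$. A *deterministic method* chooses each query, and its output, as an arbitrary function of the previous answers. We write
$$\Psi=\sum_{i=1}^Bc_i\sqrt{L_i}.$$

### 2.2 RPT with momentum

**Definition 1.** A *$\Lambda$-step* for $F$ is a procedure, possibly random, that maps a point $y$ to a pair $(g,x^+)$ such that, for every $v$,
$$\mathbb E F(x^+)\le F(v)+\mathbb E\langle g,y-v\rangle-\frac{\mathbb E\|g\|^2}{2\Lambda}.$$

The following is Nesterov's (1983) acceleration in the form we need. Put $a_t=\frac{t+1}{2\Lambda}$, $A_t=\frac{t(t+1)}{4\Lambda}$ and $z^0=x^0$. Iteration $t$ applies the step at $y^t=(A_tx^t+a_tz^t)/A_{t+1}$ and sets $x^{t+1}=x^+$ and $z^{t+1}=z^t-a_tg$. We call this scheme ACC.

**Lemma 1.** ACC satisfies $\mathbb EF(x^T)-F(v)\le 2\Lambda\|x^0-v\|^2/T^2$ for every $v$.

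Now draw a random prefix that contains block $i$ with probability $p_i=\sqrt{L_i/L_1}$. On the prefix, put $g_i=\nabla_if(y)/p_i$ and $x_i^+=y_i-\nabla_if(y)/L_i$. Elsewhere, put $g_i=0$ and $x_i^+=y_i$. Then $g$ is the RPT estimator, $\mathbb Eg=\nabla f(y)$, and
$$\mathbb Ef(x^+)\le f(y)-\sum_i\frac{p_i\|\nabla_if(y)\|^2}{2L_i}=f(y)-\frac{\mathbb E\|g\|^2}{2L_1}.$$
By convexity this is an $L_1$-step. Its expected cost is $\Psi/\sqrt{L_1}$. For $\varepsilon\le L_1R^2$, we recover the known guarantee: expected error $\varepsilon$ at expected cost at most $3\Psi R/\sqrt\varepsilon$.

### 2.3 Key quantity: $\Pi$

**Definition 2.** Let $\mathrm{cost}_{\det}(\varepsilon)$ be the least budget with which, in every dimension, some deterministic method reaches error $\varepsilon$ on all $f$ satisfying Assumptions 1 and 2. The *price of determinism* is
$$\Pi(\mathbf L,c)=\limsup_{\varepsilon\to0}\frac{\mathrm{cost}_{\det}(\varepsilon)}{\Psi R/\sqrt\varepsilon}.$$

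Multiplying all costs by the same number does not change $\Pi$, so we do not normalize them.

## 3 Deterministic Progressive Training (DPT)

### 3.1 Problem formulation

Split the blocks into consecutive, possibly empty, groups $0,\dots,K$. Choose numbers $\Lambda_0,\dots,\Lambda_K$ such that $L_i\le\Lambda_k/2$ on group $k$ and $\Lambda_{k-1}/\Lambda_k=4^{s_k}$ with integers $s_k\ge1$.

Let $\mathcal F_k$ be the class of convex functions of groups $0,\dots,k$ that are smooth with respect to the matrix equal to $\frac12(\Lambda_j+\Lambda_k)\mathbf I$ on group $j$. Then $f\in\mathcal F_K$.

### 3.2 DPT

DPT is ACC started at $0$ with the step $\mathrm{Step}_K$ defined below.

> **Algorithm 1.** $\mathrm{Step}_k(F,y)$ for $F\in\mathcal F_k$
>
> 1. If $k=0$, put $\tilde x=y$ and go to line 5.
> 2. Freeze group $k$ at its value in $y$. Put $\lambda=\Lambda_k$, $s=s_k$, $x_0=y$ and $F_0=F+\frac\lambda2\|\cdot-x_0\|^2$.
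> 3. For $j=0,\dots,s-1$: obtain $x_{j+1}$ by $128\cdot2^{s-j}$ iterations of ACC on $F_j$, started at $x_j$ and using $\mathrm{Step}_{k-1}$. Put $F_{j+1}=F_j+\frac{3\cdot4^j\lambda}{2}\|\cdot-x_{j+1}\|^2$.
> 4. Let $\tilde x$ be the first output of $\mathrm{Step}_{k-1}(F_{s-1},x_s)$.
> 5. Compute $g=\nabla F(\tilde x)$ on groups $0,\dots,k$. Obtain $x^+$ from $\tilde x$ by a gradient step of size $1/\Lambda_k$ in group $k$ alone. Return $(\tilde x,g,x^+)$.

Every gradient evaluation is a prefix of $\nabla f$ plus known terms. As in PT, the sequence of prefix lengths is fixed in advance.

**Lemma 2.** The pair $(g,x^+)$ returned by $\mathrm{Step}_k$ defines a $\Lambda_k$-step on $\mathcal F_k$. For $k\ge1$, the procedure calls $\mathrm{Step}_{k-1}$ at most $256\sqrt{\Lambda_{k-1}/\Lambda_k}$ times.

**Theorem 1.** For $\varepsilon\le\Lambda_KR^2$, DPT reaches error $\varepsilon$ while querying each block of group $k$ at most $6\cdot256^K\sqrt{\Lambda_k}\,R/\sqrt\varepsilon$ times.

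*Remark 1.* Lines 2–4 enforce the inexact proximal condition used by Kovalev et al. (2022), which goes back to Monteiro and Svaiter (2013). The growing regularization in line 3 follows Allen-Zhu (2018) and Lan, Ouyang and Zhang (2023).

## 4 Lower Bound for Deterministic Methods

### 4.1 Results

For an integer $K\ge2$, put
$$J=8\lceil K\log_2K\rceil,\qquad n=2^J,\qquad b_0=1,\qquad b_k=n^{k-7/8}\quad(1\le k\le K).$$
The *staircase problem* has groups $0,\dots,K$. Group $k$ consists of $b_k$ blocks, each with $L_i=b_k^{-2}$ and $c_i=1$. There are at most $n^K$ blocks, and $\Psi=K+1$.

**Theorem 2.** Let $K$ be sufficiently large, $T\ge n^K$ and $R>0$. There is a block dimension $d$ with the following property. For every deterministic method for the staircase problem, there is an $f$ satisfying Assumptions 1 and 2 on which the first $T$ query points obey
$$\min_{t\le T}f(x^t)-f(x^*)\ \ge\ (1-2^{-30})^{-K}\,\frac{R^2}{144\,T^2}.$$

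For comparison, RPT with momentum has expected error $O(K^2R^2/T^2)$ after $T$ queries in expectation.

**Corollary 1.** As $B\to\infty$, the following hold for problems with $B$ blocks.

(a) With arbitrary costs, $\ \sup_{\mathbf L,c}\Pi(\mathbf L,c)=2^{\Theta(B)}$.

(b) With equal costs,
$$\exp\Big(\Omega\big(\sqrt{\log B/\log\log B}\big)\Big)\le\sup_{\mathbf L}\Pi(\mathbf L,c)\le\exp\Big(O\big(\sqrt{\log B}\big)\Big).$$

*Remark 2.* Theorem 2 already applies at $T=n^K$, where $\log B$, $\log(L_1/L_B)$ and $\log(R^2/\varepsilon)$ are all polynomial in $K$. So it also rules out derandomization with an overhead polynomial in these logarithms.

*Remark 3.* The result is asymptotic. The constant in the exponent is very small, the dimension is large, and the hard functions are not quadratic. We do not know whether the factor $\log\log B$ in part (b) can be removed.

### 4.2 Idea of the construction

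This subsection is informal and is not used in the proofs.

The classical hard function is a smoothed maximum of shifted coordinates, revealed one at a time (Nemirovski and Yudin, 1983; Guzmán and Nemirovski, 2015). Suppose the method lowers such a function by at most $H$, while some direction of squared length $\rho$ lowers it at unit rate. This yields an error bound of order $R^2/(H\rho)$. Chaining $n$ copies multiplies the duration, $H$ and $\rho$ by $n$.

We chain $n$ copies, called *links*, in a way that saves a constant fraction of $H\rho$. We then repeat this $K$ times. To obtain the saving, we add further copies, called *guards*, which dominate the maximum at points where distant links would be tied. There are two cases.

- If the method spends much effort on the guards, it traverses fewer links, and the descent direction is shorter.
- Otherwise the guards are cheap to descend. Since they prevent most ties, a rarely queried block has been evaluated on only part of the links. A single direction, hidden in that block afterwards, descends all the other links at once.

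Hiding a direction where a deterministic method has not looked is an idea of Woodworth and Srebro (2016). Smoothing by infimal convolution with a squared $\ell_q$ norm follows Guzmán and Nemirovski. The new ingredients are the guards and the accounting that makes the savings multiply.

### 4.3 The adversary

Fix
$$\beta=2^{-13},\quad\eta=2^{-23},\quad\delta=2^{-29},\quad\ell_0=2^{17},\quad N=10J,$$
$$H_k=2n^k(1+\delta/2)^k,\qquad\rho_k=2n^k(1-\delta)^k .$$
For large $K$ we have $N\le K^2/4$ and $n^{1/8}\ge K^K$. Hence
$$n^{1/8}\ge2^{21}N^{K/2}.\tag{1}$$

**State.** The adversary works in an auxiliary space whose finite set of coordinates grows over time. Vectors are extended by zero to coordinates created later. It maintains three objects:

- a function $\phi$, which is a maximum of finitely many affine functions with nonnegative slopes;
- a penalty $\Omega$, which is the sum of the penalties specified below;
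- a linear map $\mathbf Y$ from the method's space to the auxiliary space. The row of a coordinate is zero until that coordinate is *attached*.

A *fresh vector* in block $i$ is a unit vector supported in that block and orthogonal to all query points so far and to all earlier fresh vectors.

The function $\phi$ is built from *gadgets*, arranged in trees. A gadget $G$ has a level $k$, a scale $a>0$ and a clock that starts at $0$. It also has a function $\phi_G$ of its own coordinates and those of its descendants. Different gadgets own different coordinates. A gadget is *open* when created and is later *closed*. Closing a gadget also closes its open descendants.

At the top,
$$\phi=\max_j\big(\phi_{G_j}-(j-1)H_K\big).$$
The gadgets $G_j$ have level $K$ and scale $1$. Initially only $G_1$ exists, and $G_{j+1}$ is created when $G_j$ closes.

**One round.** The query $(x^t,i_t)$ is processed as follows.

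1. Put $y^t=\mathbf Yx^t$ and
$$u^t=\arg\min_{u\le0}\ \phi(u)+\Omega(y^t-u),\qquad g^t=\nabla\Omega(y^t-u^t).$$
The penalty is differentiable, strictly convex and superlinear, so these are well defined. By optimality, $g^t=\zeta^t+\nu^t$, where $\zeta^t\in\partial\phi(u^t)$, $\nu^t\ge0$, and $\nu^t_j=0$ whenever $u_j^t<0$.
2. By the chain rule, $\zeta^t$ arises by distributing unit weight among the maximizing terms of $\phi$, passing it on to the functions in those terms with their coefficients, and continuing downwards. Fix one such distribution. Let $\theta_G\in[0,1]$ be the total weight that reaches $\phi_G$.
3. Advance the clock of each open gadget $G$ of level $k$ by
$$\tau_G=\sqrt{\theta_G+N^{k-K}}\ \text{ if }\theta_G>0,\qquad\tau_G=0\ \text{ otherwise.}$$
4. Process the open gadgets from level $0$ upwards. A gadget of level $k$ whose clock has reached $n^k$ *expires* and is closed. Otherwise it is updated, and the round is called *regular* for it.
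5. Answer with the value $\phi(u^t)+\Omega(y^t-u^t)$ and with block $i_t$ of $\mathbf Y^\top g^t$, using the updated objects.

After round $T$, all remaining gadgets are closed and no new ones are created.

**Gadgets of level 0.** Here $\phi_G(u)=\max_j(u_j-o_j)$. Initially there is one coordinate, with $o_1=0$. The newest coordinate is *pending*: it is unattached and has penalty $e\mapsto|e|^3/(3a^2)$.

To *attach it with stiffness $\kappa$* means to replace its penalty by $\kappa e^2/2$ and to set $(\mathbf Yx)_j=\langle v,x\rangle/\sqrt\kappa$, where $v$ is a fresh vector in the single block of group $0$.

If the pending coordinate has $u_j^t<0$, it is attached at the start of step 4 with $\kappa=|u_j^t|/a^2$. This choice preserves $g_j^t$. If the round is also regular, a new pending coordinate is created with $o_{j+1}=o_j+|u_j^t|$. A coordinate that is still pending at closing is attached with $\kappa=1/a$.

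**Gadgets of level $k\ge1$.** Put
$$m=n^{k-1},\qquad\sigma=\delta aH_{k-1}/2,\qquad h=aH_{k-1}+\sigma=aH_k/n .$$
The gadget owns $n$ coordinates $w_1,\dots,w_n$, called *markers*, with joint penalty $e\mapsto\|e\|_4^2/(2\sigma)$. Its children have level $k-1$, and $\phi_G$ is the maximum of one term per child. Terms are never removed.

*Links.* The links $C_1,C_2,\dots$ have scale $a$. The first is created together with $G$. When $C_j$ expires in a regular round of $G$, the link $C_{j+1}$ is created. Put $z_j=\phi_{C_j}-(j-1)h$. The term of $C_j$ is
$$z_j+w_j .$$
A child's clock never advances faster than its parent's, so there are at most $n$ links.

*Guards.* An *interval* always means a dyadic interval $I=\{l+1,\dots,r\}\subseteq[n]$ with $|I|\ge\ell_0$. Each interval with $l\ge1$ may receive a sequence of guards. A guard $C$ has a multiplier $\alpha_C>0$ and scale $\alpha_Ca$. Its term is
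$$(1-\beta)\max_{j\le l}z_j+\beta Z+\beta|I|h-\sigma-o_Ch+\phi_C ,\tag{2}$$
where $o_C$ is the sum of the multipliers of the earlier guards of $I$.

The guard is *early* if link $r+1$ does not exist when the guard is created. In that case $Z=-rh$. Otherwise the guard is *late* and $Z=\max_{j>r}z_j$, where the maximum includes links created later.

*Update.* First create the next link if it is due. Then each interval with $l\ge1$ that has not been *retired* follows the first applicable rule, if any.

- If link $l+1$ has just been created, request a guard with $\alpha=1$.
- If link $r+1$ has just been created, close the current guard if it is open, and request one with $\alpha=1$.
- If the current guard has just expired, request one with $\alpha=\eta D/m$. Here $D$ is the sum of $\tau_G$ over the rounds in which the expired guard was open and had positive weight.

If the multipliers requested so far by $I$ sum to more than $\beta|I|/4$, then $I$ is *exhausted*. Every interval contained in an exhausted interval, including that interval itself, is retired: its open guard is closed and it receives no more. All remaining requests are granted. Thus, while $G$ is open, a non-retired interval with $l\ge1$ has exactly one open guard once link $l+1$ exists.

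*Closing.* Consider the rounds in which $G$ was open with $\theta_G>0$. Let $i(G)$ be a block of group $k$ that was queried least often in these rounds. Call $j\in[n]$ *exposed* if $g^t_{w_j}\ne0$ in one of these rounds with $i_t=i(G)$. Let $\chi\in\{0,1\}^n$ indicate the indices that are not exposed. Attach the markers by
$$(\mathbf Yx)_w=\gamma\langle v,x\rangle\chi,\qquad\gamma^2=\frac{\sigma}{3\sqrt n\,b_k^2},$$
where $v$ is a fresh vector in block $i(G)$.

### 4.4 Analysis

Throughout, $G$ has level $k$ and scale $a$. The first lemma shows that updates do not disturb earlier rounds.

**Lemma 3.** We always have $\phi_G(0)=0$. Also $\phi_G(u^t)\ge-aH_k$ for every round $t$ up to and including the one in which $G$ closes. Updates never decrease $\phi_G$, and the updates of round $t$ preserve its values at $u^1,\dots,u^t$.

For the next three lemmas, let $k\ge1$. An interval is *early-active* or *late-active* in a round if it has an open guard of that type with positive weight.

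**Lemma 4.** In every round in which $G$ is open:

(a) If two intervals of length at most $\ell$ are late-active, every interval of length $4\ell$ strictly between them is retired.

(b) If the terms of links $j'$ and $j''$ have positive weight, every interval of length $\ell_0$ strictly between $j'$ and $j''$ is retired.

(c) At most $N$ open children of $G$ have positive weight.

Let $n'$ be the final number of links. Let $\Gamma=\sum_C1/\alpha_C$, where the sum runs over all guards of $G$.

**Lemma 5.** $n'\le n+1+\eta n/\ell_0-\eta\Gamma/4$.

**Lemma 6.** At most $7n/16$ indices are exposed.

These two estimates handle the two cases of Section 4.2. Together they give the saving at every level.

**Lemma 7.** For every closed gadget $G$ there is a vector $\xi_G$, in the span of the fresh vectors of $G$ and its descendants, such that
$$\|\xi_G\|^2\le\rho_k/a,\qquad\mathbf Y\xi_G\ge0,\qquad\phi_G(u-s\mathbf Y\xi_G)\le\phi_G(u)-s\quad\text{for all }u\text{ and all }s\ge0 .$$

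## A Proofs of the Upper Bounds

### A.1 Proof of Lemma 1

Note that $A_{t+1}=A_t+a_t$. Condition on the past, and apply Definition 1 at $x^t$ and at $v$ with weights $A_t$ and $a_t$. This gives
$$A_{t+1}\mathbb E[F(x^{t+1})-F(v)]-A_t[F(x^t)-F(v)]\le a_t\mathbb E\langle g,z^t-v\rangle-\frac{A_{t+1}}{2\Lambda}\mathbb E\|g\|^2 .$$
Since $a_t^2\le A_{t+1}/\Lambda$, the right-hand side is at most $\frac12\|z^t-v\|^2-\frac12\mathbb E\|z^{t+1}-v\|^2$. Sum over $t$ and use $A_T\ge T^2/(4\Lambda)$. ∎

### A.2 Proof of Lemma 2

For $k=0$ the procedure is a gradient step. Let $k\ge1$ and $\Lambda=\Lambda_{k-1}=4^s\lambda$. The number of calls is $1+\sum_{j<s}128\cdot2^{s-j}\le256\cdot2^s$.

For $j<s$, the function $F_j$ carries total regularization $4^j\lambda\le\Lambda/4$. So it is $4^j\lambda$-strongly convex and belongs to $\mathcal F_{k-1}$. Let $x_j^\star$ be its minimizer, and put $D=\|x_0-x_0^\star\|$.

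By induction, Lemma 1 and strong convexity, $\|x_{j+1}-x_j^\star\|\le\|x_j-x_j^\star\|/64$. Comparing $F_j$ and $F_{j+1}$ at their minimizers gives $\|x_{j+1}-x_{j+1}^\star\|\le\|x_{j+1}-x_j^\star\|$. Hence
$$\|x_{j+1}-x_j^\star\|\le64^{-j-1}D,\qquad\|x_{j+1}-x_j\|\le2\cdot64^{-j}D .$$

Line 4 produces $\tilde x$ together with $g'=\nabla F_{s-1}(\tilde x)$. Definition 1 with $v=x_{s-1}^\star$ gives $\|g'\|\le2\Lambda\,64^{-s}D$. Strong convexity then gives $\|\tilde x-x_{s-1}^\star\|\le8\cdot64^{-s}D$. Therefore $\|\tilde x-x_j\|\le3\cdot64^{-j}D$ for $j<s$, and
$$\|\nabla F_0(\tilde x)\|\le\|g'\|+\sum_{j=1}^{s-1}3\cdot4^{j-1}\lambda\|\tilde x-x_j\|\le\lambda D\Big(\frac18+\frac3{20}\Big)\le\frac{\lambda D}2 .$$
It follows that $\|\tilde x-x_0^\star\|\le D/2$, so $\|\tilde x-y\|\ge D/2$.

Write $g_<$ for the part of $g$ in groups $0,\dots,k-1$. We have shown that $\|g_<+\lambda(\tilde x-y)\|\le\lambda\|\tilde x-y\|$. Squaring gives $\langle g,y-\tilde x\rangle\ge\|g_<\|^2/(2\lambda)$. Line 5 decreases $F$ by at least $\|g-g_<\|^2/(2\lambda)$. Thus
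$$F(x^+)\le F(\tilde x)+\langle g,y-\tilde x\rangle-\frac{\|g\|^2}{2\lambda}.$$
Finally, $F(\tilde x)\le F(v)+\langle g,\tilde x-v\rangle$ by convexity. ∎

### A.3 Proof of Theorem 1

By Lemma 1, it suffices to make $\lceil\sqrt{2\Lambda_K/\varepsilon}\,R\rceil\le3\sqrt{\Lambda_K/\varepsilon}\,R$ calls to $\mathrm{Step}_K$. By Lemma 2, there are then at most $3\cdot256^{K-j}\sqrt{\Lambda_j/\varepsilon}\,R$ calls to $\mathrm{Step}_j$. A block of group $k$ is queried only in line 5, once for each call with $j\ge k$. Sum over $j$. ∎

## B Proofs of the Lower Bounds

### B.1 Proof of Lemma 3

Suppose coordinate $j$ is unattached in step 1 of round $t$, so that $y_j^t=0$. If $u_j^t<0$, then $\nu_j^t=0$. If $u_j^t=0$, then $g_j^t=0$, so both of its nonnegative summands vanish. In either case $g_j^t=\zeta_j^t$.

For a pending coordinate, this gives $(u_j^t)^2/a^2\le\theta_G$. Hence
$$|u_j^t|\le a\min\{1,\tau_G\}.\tag{3}$$

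For an open gadget of level $k\ge1$, it shows that $g^t_{w_j}$ is the weight of the term of link $j$, and is zero if that link does not exist. The gradient of $\frac12\|e\|_4^2$ has $\ell_{4/3}$ norm $\|e\|_4$. Hence
$$\|u_w^t\|_\infty\le\|u_w^t\|_4=\sigma\|g_w^t\|_{4/3}\le\sigma\|g_w^t\|_1\le\sigma.\tag{4}$$

Updates only add entries to maxima, so they never decrease any function. Call $0,u^1,\dots,u^t$ the *old points*. We prove the remaining claims by induction on the level.

*Level 0.* By (3), $o_j<a$. So the pending term is at least $-2a=-aH_0$ at $u^t$. A new term equals $-o_j-|u_j^t|$ at every old point. This is at most the term $u_j-o_j$ there, because $u_j\in\{0,u_j^t\}$ at the old points.

*Level $k\ge1$.* By induction, updates inside the children preserve their values at the old points. A new child has value $0$ at these points. In particular, $\phi_G(0)=0$ at creation.

Let link $j$ be the one open during round $t$. By induction and (4), at every old point
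$$z_j\ge-jh+\sigma,\qquad\phi_G\ge\max_{i\le j}z_i-\sigma\ge-jh\ge-aH_k.\tag{5}$$
There are three kinds of additions to check at the old points.

- *A new link.* We have $z_{j+1}=-jh\le z_j$, so the existing maxima $Z$ do not change. The new term is at most $-jh\le\phi_G$.
- *The first guard of an interval.* Here $l=j$ and the guard is early. With $M=\max_{i\le l}z_i\ge-lh$, its term equals $(1-\beta)M-\beta lh-\sigma\le M-\sigma\le\phi_G$.
- *A subsequent guard $C$.* Its predecessor $C'$ has just closed, so $\phi_{C'}\ge-\alpha_{C'}h$. Hence $-o_Ch\le-o_{C'}h+\phi_{C'}$. The two guards have the same value of $Z$, since $z_{r+1}=-rh$ when the type changes. So the new term is at most the term of $C'$.

None of these additions changes $\phi_G$ at an old point. ∎

### B.2 Proof of Lemma 4

Evaluate everything at $u^t$. Put $\Delta_j=\phi_G-z_j+\sigma$, which is nonnegative by (4). For an interval with $l\ge1$ such that link $r+1$ exists, put
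$$\Delta(I)=(1-\beta)\min_{j\le l}\Delta_j+\beta\min_{j>r}\Delta_j .$$
If $I$ is not retired, it has an open late guard $C$. The term (2) of this guard equals
$$\phi_G-\Delta(I)+\beta|I|h+(\phi_C-o_Ch).$$
By Lemma 3 and $u^t\le0$, we have $-\alpha_Ch\le\phi_C\le0$. So the last bracket lies in $[-\beta|I|h/4,\,0]$. The term is at most $\phi_G$, with equality if it has positive weight. Thus
$$I\text{ not retired}\ \Rightarrow\ \Delta(I)\ge\tfrac34\beta|I|h,\qquad I\text{ late-active}\ \Rightarrow\ \Delta(I)\le\beta|I|h.\tag{6}$$

(a) Let $I$ have length $4\ell$, with a late-active $I'$ on its left and a late-active $I''$ on its right. The first summand of $\Delta(I)$ is at most $\Delta(I')$, and the second is at most $\Delta(I'')$. So $\Delta(I)\le2\beta\ell h<\frac34\beta|I|h$. By (6), $I$ is retired.

(b) If the term of link $j$ has positive weight, then $\Delta_j=w_j+\sigma\le\sigma$. So an interval between two such links has $\Delta(I)\le\sigma<h$. Since $\frac34\beta\ell_0=12$, it is retired.

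(c) An interval that contains a non-retired interval is itself not retired. By (a), the late-active intervals of length $\ell$ therefore lie in at most two intervals of length $4\ell$. So there are at most eight of them. This bound is trivial when $4\ell>n$.

An early-active interval contains the index of the open link, so there is at most one of each length. There are at most $J$ lengths and one open link. The total is at most $9J+1\le N$. ∎

### B.3 Proof of Lemma 5

Consider a regular round with $\theta_G>0$. The subscript $0$ refers to the open link, and sums over $C$ run over the open guards.

The open link has coefficient $1$ in its own term and at most $\beta$ in each guard term. Hence $\theta_0+\frac12\sum_C\theta_C\le\theta_G$. By Lemma 4(c),
$$\tau_0^2+\tfrac12\sum_C\tau_C^2\le\theta_G+N\cdot N^{k-1-K}=\tau_G^2 .$$
Using $\sqrt{1-x}\le1-x/2$, we obtain
$$\tau_0\le\tau_G-\frac14\sum_C\frac{\tau_C^2}{\tau_G}.\tag{7}$$

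For a guard $C$, let $E_C=\frac1m\sum\tau_C^2/\tau_G$, summed over the regular rounds of $G$ in which $C$ is open with positive weight. Let $E$ be the sum of $E_C$ over all guards.

The first $n'-1$ links expired in regular rounds, and $\tau_G$ sums to less than $nm$ over the regular rounds. Summing (7) gives
$$n'\le n+1-E/4 .$$

If a guard $C$ expires in a regular round, Cauchy–Schwarz gives $m^2\le(\sum\tau_C)^2\le D\cdot mE_C$. A successor created by the third rule therefore has $1/\alpha=m/(\eta D)\le E_C/\eta$.

The first two rules create at most two guards per interval, each with $\alpha=1$. There are at most $2n/\ell_0$ intervals. So $\Gamma\le4n/\ell_0+E/\eta$. Eliminating $E$ proves the lemma. ∎

### B.4 Proof of Lemma 6

We first show that the intervals that are ever retired cover at most $3n/16$ indices.

Let $S_I$ be the sum of $\tau_G$ over the regular rounds in which $I$ is early-active or late-active. The multipliers requested by $I$ sum to at most $2+\eta S_I/m$. Also $2\le\beta|I|/8$. So every exhausted interval satisfies
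$$S_I>\frac{\beta}{8\eta}\,m|I|=128\,m|I|.\tag{8}$$

The retired intervals are covered by the maximal exhausted intervals. These are disjoint, and no interval that strictly contains one of them is ever retired. Say that two of them *conflict* if they are late-active in a common round. Repeatedly select a longest remaining one, and delete it together with all remaining ones that conflict with it.

Selecting $I$, of length $\ell$, deletes total length at most $12\ell$. This is clear if $4\ell>n$. Otherwise, list from left to right the intervals of length $4\ell$ that are never retired. By Lemma 4(a), each deleted interval lies in the member of this list that contains $I$, or in one of its two neighbours in the list.

In any round, at most one selected interval is late-active. At most one is early-active, because such an interval contains the index of the open link. Hence the values $S_I$ of the selected intervals sum to at most $2nm$. By (8), their total length is at most $n/64$. So the retired intervals cover at most $12n/64=3n/16$ indices.

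Next, each round of positive weight advances the clock of $G$ by at least $N^{-K/2}$. So $G$ is open with positive weight in at most $2N^{K/2}n^k$ rounds. Block $i(G)$ is queried in at most $2N^{K/2}n^k/b_k=2N^{K/2}n^{7/8}$ of them.

By Lemma 4(b), the indices exposed in one round meet at most two non-retired intervals of length $\ell_0$. The number of exposed indices is therefore at most
$$\frac{3n}{16}+4\ell_0N^{K/2}n^{7/8}\le\frac{3n}{16}+\frac n4,$$
where we used (1). ∎

### B.5 Proof of Lemma 7

We use induction on the level.

At level $0$, take $\xi_G=\sum_j\sqrt{\kappa_j}\,v_j$, where $\kappa_j$ and $v_j$ are the stiffness and the fresh vector of coordinate $j$. Then $\mathbf Y\xi_G$ equals $1$ on every coordinate of $G$. By (3), the stiffnesses $|u_j^t|/a^2$ from regular rounds sum to less than $1/a$. There is at most one further coordinate, and its stiffness is at most $1/a$. So $\|\xi_G\|^2\le2/a=\rho_0/a$.

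Let $k\ge1$. The vectors $\xi_C$ of the children are mutually orthogonal, and $\mathbf Y\xi_C$ is supported on the coordinates of $C$ and its descendants. Measure squared lengths in units of $\rho_{k-1}/a$. A link then contributes at most $1$, and a guard at most $1/\alpha_C$. We need a total of at most $(1-\delta)n$.

*Case 1: $\Gamma\ge n/4$.* Take
$$\xi_G=\sum_{\text{links }C}\xi_C+\beta\sum_{\text{guards }C}\xi_C .$$
Moving by $-s\mathbf Y\xi_G$ lowers every $z_j$ by at least $s$. It lowers every term (2) by at least $(1-\beta)s+\beta s=s$. Since $\beta^2=\eta/8$, Lemma 5 bounds the squared length by
$$n'+\beta^2\Gamma\le n+1+\frac{\eta n}{\ell_0}-\frac{\eta\Gamma}8\le n+1+2^{-40}n-2^{-28}n\le(1-\delta)n .$$

*Case 2: $\Gamma<n/4$.* Let $v$ be the fresh vector of the markers, and take
$$\xi_G=\frac v\gamma+\sum_{j\text{ exposed}}\xi_{C_j}+\sum_{\text{guards }C}\xi_C .$$
Every term again drops by at least $s$. The term of an exposed link drops through $z_j$, the term of any other link through $w_j$, and the term of a guard through $\phi_C$.

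Since $H_{k-1}\rho_{k-1}\ge4\cdot2^{-K}n^{2k-2}$, the vector $v/\gamma$ contributes
$$\frac{a}{\gamma^2\rho_{k-1}}=\frac{6\sqrt n\,b_k^2}{\delta H_{k-1}\rho_{k-1}}\le\frac{3\cdot2^Kn^{3/4}}{2\delta}\le\frac n4,$$
where the last step follows from (1). With Lemma 6, the total is at most $\frac n4+\frac{7n}{16}+\frac n4=\frac{15n}{16}\le(1-\delta)n$. ∎

### B.6 Proof of Theorem 2

Put $P=3T/n^K$ and $H=PH_K$. The rescaling $f\mapsto\lambda^2f(\cdot/\lambda)$ preserves $\mathbf L$. It therefore suffices to treat the radius given by $R^2=4H^2P\rho_K$.

Each gadget creates at most $2n$ children or coordinates per round. So the number of fresh vectors is bounded in terms of $K$ and $T$ alone. Take $d$ larger than this bound plus $T$.

Run the method against the adversary for $T$ rounds. Using the final $\phi$, $\Omega$ and $\mathbf Y$, define
$$\bar\phi=\max\{\phi,-2H\},\qquad f(x)=\min_{u\le0}\ \bar\phi(u)+\Omega(\mathbf Yx-u).$$

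*Convexity and smoothness.* The function $f$ is convex, as a partial minimum of a jointly convex function.

All level-0 penalties are now quadratic. Along $\mathbf Y\xi$, each has first-order Taylor remainder $\frac12\langle v,\xi\rangle^2$, where $v$ is its fresh vector.

The second derivative of $\frac12\|e\|_4^2$ at $e\neq0$ in direction $e'$ is at most $3\sum_je_j^2(e'_j)^2/\|e\|_4^2\le3\|e'\|_4^2$. So a marker penalty of level $k$ has remainder at most
$$\frac{3\gamma^2\|\chi\|_4^2}{2\sigma}\langle v,\xi\rangle^2\le\frac{\langle v,\xi\rangle^2}{2b_k^2}.$$

The fresh vectors are orthonormal, and each one of level $k$ lies in a block with $L_i=b_k^{-2}$. Let $u$ be optimal for $x$, and use the same $u$ for $x+\xi$. This gives
$$f(x+\xi)\le f(x)+\langle\mathbf Y^\top\nabla\Omega(\mathbf Yx-u),\xi\rangle+\tfrac12\sum_iL_i\|\xi_i\|^2 .$$
Hence $f$ is differentiable with $\nabla f(x)=\mathbf Y^\top\nabla\Omega(\mathbf Yx-u)$, and Assumption 1 holds.

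*The answers are those of $f$.* The open top-level clock advances by at most $\sqrt2$ per round. So there are at most $1+\sqrt2\,T/n^K\le P$ top-level gadgets.

By Lemma 3, $\phi(u^t)\ge-H$ for all $t$. By the same lemma, a new top-level term, whose value at the old points is $-jH_K$, does not change $\phi$ there. Thus the final $\bar\phi$ dominates the function $\phi$ of round $t$ and agrees with it at $u^t$. Consequently $\zeta^t\in\partial\bar\phi(u^t)$.

Fresh vectors chosen in round $t$ or later are orthogonal to $x^t$, so $\mathbf Yx^t=y^t$ still holds. Attachments in round $t$ preserve $\nabla\Omega(y^t-u^t)=g^t$. All penalties created or changed afterwards concern coordinates where $y^t-u^t$ vanishes. So $u^t$ satisfies the optimality condition of the final problem, and $f(x^t)$ is the reported value.

It remains to check that rows of $\mathbf Y$ attached after answer $t$ contribute nothing to block $i_t$ of $\mathbf Y^\top g^t$.

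- A level-0 coordinate attached later has $g_j^t=0$.
- The markers of a gadget $G$ closed later contribute $\gamma\langle\chi,g_w^t\rangle v$, which lies in block $i(G)$. Suppose $i_t=i(G)$. If $G$ did not yet exist or had weight zero, then $g_w^t=0$. Otherwise $g_w^t$ is supported on exposed indices, where $\chi$ vanishes.

So the method, run on $f$, makes exactly the queries $(x^t,i_t)$. Moreover, $f(x^t)\ge\phi(u^t)\ge-H$.

*The minimizer.* Clearly $f\ge-2H$. Put $x^*=-2H\sum_j\xi_{G_j}$. By Lemmas 3 and 7, we have $\|x^*\|\le R$, $\mathbf Yx^*\le0$ and $\phi(\mathbf Yx^*)\le-2H$. Taking $u=\mathbf Yx^*$ shows that $f(x^*)=-2H$, so Assumption 2 holds.

Finally, $H_K\rho_K\le4n^{2K}(1-\delta/2)^K$. For every $t\le T$,
$$f(x^t)-f(x^*)\ge H=\frac{R^2}{4P^2H_K\rho_K}\ge(1-2^{-30})^{-K}\frac{R^2}{144\,T^2}.\qquad∎$$

### B.7 Proof of Corollary 1

*Upper bound in (a).* Round each $2L_i$ up to a power of $4$, and let the distinct values be the $\Lambda_k$. Then $K\le B-1$, and $\Lambda_k\le8L_i$ on group $k$. Theorem 1 gives $\Pi\le6\sqrt8\cdot256^{B-1}\le256^B$.

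*Upper bound in (b).* Take $K=\lceil\sqrt{\log_2B}\rceil$ and $\Lambda_k=2L_14^{-Kk}$. Put block $i$ in the last group $k$ with $L_i\le\Lambda_k/2$. Then $\sqrt{\Lambda_k/2}\le2^K\sqrt{L_i}+\sqrt{L_1}/B$. Summing over the blocks, Theorem 1 gives $\Pi\le6\sqrt2\cdot256^K(2^K+1)$.

*Lower bounds.* Count the output as one more query, and repeat it if the method stops early. Theorem 2 shows that the staircase problem has
$$\Pi\ge\frac{(1-2^{-30})^{-K/2}}{12(K+1)}=2^{\Omega(K)}.\tag{9}$$

For (a), merge each group $k$ into one block with smoothness constant $b_k^{-2}$ and cost $b_k$. This leaves $B=K+1$ blocks and does not change $\Psi$. A query to a merged block can be simulated by $b_k$ queries of unit cost, so (9) still holds.

For (b), take the largest $K$ with $n^K\le B$. Since $\log n^K=\Theta(K^2\log K)$, we have $K=\Theta(\sqrt{\log B/\log\log B})$. Pad the staircase problem to $B$ blocks by adding blocks with $L_i=B^{-2}$ on which $f$ does not depend. This increases $\Psi$ by at most $1$, so $\Pi\ge2^{\Omega(K)}$. ∎
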